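# A SHORT PROOF OF WEAK CONVERGENCE OF THE CYCLIC AND SIMULTANEOUS ALGORITHMS FOR THE MULTIPLE SPLIT COMMON FIXED POINT PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang, Peng and Liu gave weak convergence theorems for a simultaneous and a cyclic algorithm for the multiple split common fixed point problem of demicontractive mappings in Hilbert spaces. We prove both theorems by one short, self-contained argument, in which the two halves of an iteration are consecutive steps of a single recursion. We keep their assumptions that a solution exists and that the residual operators are demiclosed at zero, and we keep their ranges for the step sizes. Their continuity assumption for the cyclic algorithm is not needed.

2010 *Mathematics Subject Classification.* 47H09, 47J25, 65K10.

*Key words and phrases.* split common fixed point, demicontractive mappings, simultaneous iteration, cyclic iteration, weak convergence.

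## 1. Introduction

Throughout, $H_1$ and $H_2$ are real Hilbert spaces, $A:H_1\to H_2$ is a bounded linear operator, and $\lambda=\|A\|^2$ is the spectral radius of $A^*A$. Given mappings $U_1,\dots,U_p$ on $H_1$ and $T_1,\dots,T_r$ on $H_2$, the multiple split common fixed point problem (MSCFPP) asks for a point of

$$\Omega=\Big\{x\in\bigcap_{i=1}^p Fix(U_i)\ :\ Ax\in\bigcap_{j=1}^r Fix(T_j)\Big\}. \tag{1.1}$$

The problem is due to Censor and Segal [5]. They worked with directed operators in finite dimensions and proposed the following parallel method.

**Algorithm 1.** With weights $a_i,b_j>0$, $L=\sum_i a_i+\lambda\sum_j b_j$ and $0<\gamma<2/L$, put

$$x_{n+1}=x_n-\gamma\Big[\sum_{i=1}^p a_i(I-U_i)x_n+\sum_{j=1}^r b_jA^*(I-T_j)Ax_n\Big]. \tag{1.2}$$

Moudafi [7] treated demicontractive mappings in the case $p=r=1$. Tang, Peng and Liu [10] extended his method by running cyclically through both families.

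**Algorithm 2.** With $i(n)=(n\bmod p)+1$ and $j(n)=(n\bmod r)+1$, put

$$u_n=x_n-\gamma A^*(I-T_{j(n)})Ax_n,\qquad x_{n+1}=(1-\alpha_n)u_n+\alpha_nU_{i(n)}u_n. \tag{1.3}$$

Wang and Cui [13] simplified the convergence proof for Algorithm 2 and removed a continuity assumption from it.

This note concerns the two schemes of the later paper [11]. Let $\{\eta_j\}_{j=1}^r$ and $\{\omega_i\}_{i=1}^p$ be families of positive weights, each with sum $1$. Both schemes start from an arbitrary $x_0\in H_1$ and use

$$u_n=x_n-\gamma\sum_{j=1}^r\eta_jA^*(I-T_j)Ax_n. \tag{1.4}$$

**1. Simultaneous iteration scheme**

$$x_{n+1}=u_n-\alpha_n\sum_{i=1}^p\omega_i(I-U_i)u_n,\quad n\ge0. \tag{1.5}$$

**2. Cyclic iteration scheme**

$$x_{n+1}=u_n-\alpha_n(I-U_{i(n)})u_n,\quad n\ge0. \tag{1.6}$$

The main results of [11], Theorems 3.1 and 3.2 there, assert that these schemes converge weakly to a point of $\Omega$. They assume that $\Omega\neq\emptyset$, that the mappings are demicontractive, that all $I-U_i$ and $I-T_j$ are demiclosed at zero, and that $\gamma$ and $\alpha_n$ are suitably restricted. For (1.6) they also assume that the $U_i$ are continuous.

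The proofs in [11] regard $x_n\mapsto x_{n+1}$ as a composition, estimate its two factors separately, and treat each scheme in turn. Another route is the operator calculus of Cegielski [2, 3] and Cegielski, Reich and Zalas [4]; see [3, Example 2.14] for the case $p=r=1$. It is brief once one has proved that Landweber transforms, relaxations, convex combinations and compositions preserve suitable quasi-nonexpansivity and demiclosedness properties. Variable parameters require versions of these results for sequences of operators.

We need none of these preservation results, because we never form the composition. In the sequence $x_0,u_0,x_1,u_1,\dots$, every step subtracts a nonnegative combination of vectors $B^*(I-S)Bv$, where $v$ is the current point and $(B,S)$ is one of the pairs $(I,U_i)$, $(A,T_j)$. One weighted sum of squared residuals then bounds the length of the step and tends to zero. This single estimate serves both families of mappings and both schemes.

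The contribution is this simplification; the ingredients are known. Intermittent control, and the device of moving a subsequence to the times at which a given constraint is used, are standard for projection methods [1]. Szwarc [9] studies relaxed projections under a bound on the sum of the coefficients, as in (C1) below. Treating a constraint in $H_1$ as a split constraint with $B=I$ is familiar from problems with multiple output sets [12]. Lemma 3.1 is the convex combination estimate (cf. [3, Theorem 3.3]) with the linear operators kept inside the sum, and the uniqueness of the weak cluster point is Opial's argument [8]. That continuity can be dropped for a cyclic method of this type was shown in [13]. No result of these papers is used in our proofs.

## 2. Preliminaries

We write $\to$ for strong convergence and $\rightharpoonup$ for weak convergence. Let $S$ be a mapping of a real Hilbert space $K$ into itself, with $Fix(S)\ne\emptyset$.

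**Definition 2.1.** For $\kappa<1$, the mapping $S$ is *$\kappa$-demicontractive* if

$$\|Sy-q\|^2\le\|y-q\|^2+\kappa\|y-Sy\|^2\quad\text{for all } y\in K,\ q\in Fix(S).$$

Expanding $\|Sy-q\|^2=\|(y-q)-(y-Sy)\|^2$ turns this inequality into the form considered by Măruşter [6]:

$$2\langle y-q,\,y-Sy\rangle\ge(1-\kappa)\|y-Sy\|^2. \tag{2.1}$$

The constant $\kappa$ may always be replaced by a larger one below $1$. The directed operators of [5] are those satisfying (2.1) with $\kappa=-1$.

**Definition 2.2.** The mapping $I-S$ is *demiclosed at zero* if $y_l\rightharpoonup y$ and $y_l-Sy_l\to0$ together imply $Sy=y$.

We shall also use two textbook facts. A bounded sequence in a Hilbert space has a weakly convergent subsequence, and a bounded linear operator preserves weak convergence.

## 3. Main results

Let $H,K_1,\dots,K_N$ be real Hilbert spaces. For $k=1,\dots,N$, let $B_k:H\to K_k$ be bounded and linear, and let $S_k:K_k\to K_k$ be $\kappa_k$-demicontractive. Assume that

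$$Z=\{z\in H: B_kz\in Fix(S_k)\text{ for all }k\}$$

is nonempty. Given $v_0\in H$ and numbers $t_{m,k}\ge0$, consider the recursion

$$v_{m+1}=v_m-\sum_{k=1}^Nt_{m,k}B_k^*e_{m,k},\qquad e_{m,k}=(I-S_k)B_kv_m. \tag{3.1}$$

We impose two conditions: the steps are not too long, and each constraint is used regularly.

**(C1)** There is $\theta<1$ such that $\displaystyle\sum_{k=1}^N\frac{t_{m,k}\|B_k\|^2}{1-\kappa_k}\le\theta$ for all $m$.

**(C2)** There are $\varepsilon>0$ and an integer $M\ge1$ such that, for each $k$, any $M$ consecutive indices include an $m$ with $t_{m,k}\ge\varepsilon$.

We begin with Fejér monotonicity. Put

$$E_m=\sum_{k=1}^Nt_{m,k}(1-\kappa_k)\|e_{m,k}\|^2.$$

**Lemma 3.1.** *If* (C1) *holds, then for all $z\in Z$ and $m\ge 0$,*

$$\|v_{m+1}-v_m\|^2\le\theta E_m\qquad\text{and}\qquad\|v_{m+1}-z\|^2\le\|v_m-z\|^2-(1-\theta)E_m.$$

*Proof.* Let $d=v_m-v_{m+1}$. The Cauchy–Schwarz inequality and (C1) give

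$$\|d\|^2\le\Big(\sum_kt_{m,k}\|B_k\|\,\|e_{m,k}\|\Big)^2\le\Big(\sum_k\frac{t_{m,k}\|B_k\|^2}{1-\kappa_k}\Big)E_m\le\theta E_m,$$

while (2.1) gives

$$2\langle v_m-z,d\rangle=\sum_k2t_{m,k}\langle B_kv_m-B_kz,\,e_{m,k}\rangle\ge E_m.$$

Insert both bounds into $\|v_{m+1}-z\|^2=\|v_m-z\|^2-2\langle v_m-z,d\rangle+\|d\|^2$. □

**Theorem 3.1.** *In the setting above, suppose that every $I-S_k$ is demiclosed at zero and that* (C1) *and* (C2) *hold. Then the sequence* (3.1) *converges weakly to a point of $Z$.*

*Proof.* By Lemma 3.1, $\|v_m-z\|$ is nonincreasing, hence convergent, for each $z\in Z$. Thus $\{v_m\}$ is bounded, and the two inequalities of the lemma yield $E_m\to0$ and $v_{m+1}-v_m\to0$.

Let $a$ be the weak limit of a subsequence $\{v_{m_l}\}$, and fix $k$. By (C2), choose $n_l\in[m_l,m_l+M)$ with $t_{n_l,k}\ge\varepsilon$. The difference $v_{n_l}-v_{m_l}$ is a sum of fewer than $M$ steps, so it tends to zero. Therefore

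$$B_kv_{n_l}\rightharpoonup B_ka\qquad\text{and}\qquad\varepsilon(1-\kappa_k)\|(I-S_k)B_kv_{n_l}\|^2\le E_{n_l}\to0.$$

Demiclosedness gives $B_ka\in Fix(S_k)$. As $k$ was arbitrary, $a\in Z$.

If $b$ is also a weak subsequential limit, then $a,b\in Z$, so

$$2\langle v_m,a-b\rangle=\|v_m-b\|^2-\|v_m-a\|^2+\|a\|^2-\|b\|^2$$

converges. Evaluating the limit along the two subsequences gives $\langle a,a-b\rangle=\langle b,a-b\rangle$, that is, $a=b$. The bounded sequence $\{v_m\}$ has only one weak subsequential limit, so it converges weakly to $a$. □

The two theorems of [11] now follow by reading off the coefficients.

**Theorem 3.2.** *Let $U_i$ be $\beta_i$-demicontractive for $1\le i\le p$, and let $T_j$ be $\mu_j$-demicontractive for $1\le j\le r$. Put $\beta=\max_i\beta_i$ and $\mu=\max_j\mu_j$. Suppose that all $I-U_i$ and $I-T_j$ are demiclosed at zero, that $\Omega\ne\emptyset$, and that for some $\delta>0$*

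$$\gamma>0,\qquad\gamma\lambda<1-\mu,\qquad\delta\le\alpha_n\le1-\beta-\delta\quad(n\ge0).$$

*Then, for every $x_0\in H_1$, each of the schemes* (1.4)–(1.5) *and* (1.4), (1.6) *generates a sequence $\{x_n\}$ that converges weakly to a point of $\Omega$.*

*Proof.* Take $H=H_1$, $N=p+r$ and

$$(B_i,S_i,\kappa_i)=(I,U_i,\beta),\qquad(B_{p+j},S_{p+j},\kappa_{p+j})=(A,T_j,\mu),$$

so that $Z=\Omega$. The sequence $v_{2n}=x_n$, $v_{2n+1}=u_n$ satisfies (3.1), and its nonzero coefficients are

$$t_{2n,\,p+j}=\gamma\eta_j\qquad\text{and}\qquad\begin{cases}t_{2n+1,\,i}=\alpha_n\omega_i&\text{for (1.5)},\\ t_{2n+1,\,i(n)}=\alpha_n&\text{for (1.6)}.\end{cases}$$

The sum in (C1) equals $\gamma\lambda/(1-\mu)<1$ for even $m$, and is at most $1-\delta/(1-\beta)<1$ for odd $m$. So (C1) holds.

Any $2p$ consecutive indices include an even one, and also the odd indices $2n+1$ for $p$ consecutive values of $n$. So (C2) holds with $M=2p$, where $\varepsilon=\min_{i,j}\{\gamma\eta_j,\delta\omega_i\}$ for (1.5) and $\varepsilon=\min_j\{\gamma\eta_j,\delta\}$ for (1.6). Theorem 3.1 applies, and $x_n=v_{2n}$ converges weakly to a point of $\Omega$. □

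*Remark* 3.1. The proof of the cyclic theorem in [11] aims to show that $u_n-U_iu_n\to0$ along the whole sequence for each $i$. It uses continuity to pass from $u_{n+s}-u_n\to0$ to $U_iu_{n+s}-U_iu_n\to0$. In infinite dimensions continuity alone does not justify this passage, since a continuous mapping need not be uniformly continuous on bounded sets. The question does not arise above, because each mapping is evaluated only at points where the algorithm applies it.

*Remark* 3.2. Theorem 3.1 also covers Algorithms 1 and 2. Under the hypotheses of Theorem 3.2, Algorithm 2 is the case $t_{2n,\,p+j(n)}=\gamma$, $t_{2n+1,\,i(n)}=\alpha_n$, with $M=2\max\{p,r\}$. For Algorithm 1, suppose that the mappings are directed, that all $I-U_i$ and $I-T_j$ are demiclosed at zero, and that $\Omega\neq\emptyset$. Take $v_m=x_m$, $\kappa_k=-1$, $t_{m,i}=\gamma a_i$ and $t_{m,p+j}=\gamma b_j$. Then (C2) holds with $M=1$, and (C1) follows from Censor and Segal's condition $\gamma L<2$.
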